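\documentclass[]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\rel}[2]{\mathcal{D}(#1\,\|\,#2)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\id}{id}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title[Optimal order of separation for the matrix pencil method]{The Optimal Order of Euclidean Separation for the Multivariate Matrix Pencil Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

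\begin{document}

\begin{abstract}
The multivariate matrix pencil method identifies $M$ nodes on the $d$-dimensional torus from exact samples of order $n$, provided that the nodes are sufficiently separated. We determine the required Euclidean separation $q$ up to an absolute factor, simultaneously in $d$, $M$, and $n$. With $\kappa=\min\{d,\log M/\log(n+1)\}$, the method succeeds if $nq\geq 300\sqrt{\kappa}$, and for $M\geq n+2$ it fails for some set of at most $M$ nodes with $nq\geq\sqrt{\kappa}/3$. The condition $(n+1)q>2\pi\sqrt d$ is also sufficient. For separation in the maximum norm, we replace the known factor $\log d$ by a constant multiple of $\log(1+\kappa)$, without a matching lower bound.
\end{abstract}

\keywords{exponential sum, Prony's method, Vandermonde matrix, Hilbert function, von Neumann entropy}
\subjclass[2020]{65T40, 42C15, 15A03, 94A17}
\maketitle

\section{Introduction}
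Prony-type methods recover the nodes $z_1,\ldots,z_M$ of an exponential sum in $d$ variables from finitely many samples. Ehler, Kunis, Peter, and Richter \cite{EKPR} do so by simultaneously diagonalizing $d$ matrices that are built from samples of order $n$. Their main theorem, \cite[Thm.~2.1]{EKPR}, guarantees success if $n\geq K_d/q$, where $q=\min_{j\neq l}\|z_j-z_l\|$ and $K_d$ depends on the dimension. This hypothesis serves to give a multivariate Vandermonde matrix full rank.

Full rank has mostly been studied in terms of the wrap-around separation $\Delta$ of the frequencies in the maximum norm. Sufficient conditions are $(n+1)\Delta>2d$ in \cite{KP}, $n\Delta>\sqrt d$ in \cite{PT}, and $n\Delta>3+2\log d$ in \cite[Cor.~2.5]{KMPO}; see also \cite{KPRO}, and \cite{KNS} for singular value estimates under a logarithmic condition. In the Euclidean norm, \cite{KMPO} yields $K_d$ of order $\sqrt d\log d$, while the estimates for frequencies in a ball in \cite{Li} lead to the order $d$. Recent work treats clustered nodes \cite{DB} and the range $n\geq M-1$, in which no separation is needed \cite{FY}. The gap between this range and conditions that depend on $d$ raises the question of how much separation $M$ nodes actually require.

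For the Euclidean norm, we answer this question up to an absolute factor. The relevant quantity is
\begin{equation}\label{eq:kappa}
\kappa:=\min\Big\{d,\ \frac{\log M}{\log(n+1)}\Big\},
\end{equation}
which may be read as the dimension of a grid with $n+1$ points per side and $M$ points in total. We show that $nq\geq300\sqrt\kappa$ suffices, and that the order $\sqrt\kappa$ cannot be lowered when $M\geq n+2$. Thus, if $M$ is bounded by a fixed power of $n+1$, the required separation is $O(1/n)$ in every dimension. We also show that $K_d=2\pi\sqrt d$ is admissible, which removes the logarithm and has the optimal order. In the maximum norm, we replace $\log d$ by $O(\log(1+\kappa))$. All of these results concern exact data.

The bound $2\pi\sqrt d$ comes from an auxiliary function of the kind used in linear programming bounds for codes \cite{MRRW}. It is a Fourier dual of the function in Ingham's method, cf.~\cite{KL,KMPO}. The bounds in terms of $\kappa$ need a different approach. We first show that the rank grows with the degree at most as it does in dimension $O(\kappa)$. Here we use lexicographic standard monomials within a box, a device also known from the study of sumsets \cite{GMR}. We then convert slow growth into a polynomial that is concentrated at a single node. This step uses the von Neumann entropy and a matrix form of the inequality of Kaimanovich and Vershik \cite{KV}.

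Section~\ref{sec:rec} states the reconstruction theorem, reduces it to a rank condition, and proves optimality. The rank condition is verified in Section~\ref{sec:rank}.

\section{Reconstruction of exponential sums with separated nodes}\label{sec:rec}
Let $M\geq2$ and $n,d\geq1$. For distinct $t_1,\ldots,t_M\in[0,1)^d$, put $z_j:=\e^{-2\pi\ii t_j}\in\C^d$, coordinatewise, and let
\[
f(k)=\sum_{j=1}^Mc_jz_j^k,\quad k\in\Z^d,\qquad c_1,\ldots,c_M\in\C\setminus\{0\}.
\]
With $\|\cdot\|$ denoting the Euclidean norm, the two separation distances are
\[
q:=\min_{j\neq l}\|z_j-z_l\|\leq2\sqrt d,\qquad q_\infty:=\min_{j\neq l}\|z_j-z_l\|_\infty\leq2 .
\]
The distance $\Delta=\min_{j\neq l,\,k\in\Z^d}\|t_j-t_l+k\|_\infty$ from the introduction satisfies $4\Delta\leq q_\infty\leq2\pi\Delta$. Logarithms are natural.

\subsection{Sufficient separation}
As in \cite{EKPR}, let $I_n:=\{0,\ldots,n\}^d$ and
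\[
T:=(f(k-l))_{k,l\in I_n},\qquad T_\ell:=(f(k-l+e_\ell))_{k,l\in I_n},\quad\ell=1,\ldots,d.
\]
From the reduced singular value decomposition $T=U\Sigma V^*$, one forms the matrices $S_\ell:=U^*T_\ell V\Sigma^{-1}$.

\begin{thm}\label{th:main}
There is an absolute constant $C>0$ with the following property. Let $\kappa$ be given by \eqref{eq:kappa}, and suppose that at least one of the conditions
\begin{enumerate}
\item[(i)] $(n+1)\,q>2\pi\sqrt d$,
\item[(ii)] $n\,q\geq300\sqrt\kappa$,
\item[(iii)] $n\,q_\infty\geq C\log(1+\kappa)$
\end{enumerate}
holds. Then $\rank T=M$, and $S_1,\ldots,S_d$ have a common eigenbasis. For every invertible $W$ whose columns form such a basis, there is a permutation $\tau$ with
\[
W^{-1}S_\ell W=\diag(z_{\tau(1),\ell},\ldots,z_{\tau(M),\ell}),\qquad\ell=1,\ldots,d.
\]
\end{thm}

\begin{proof}
Propositions \ref{p:dim}, \ref{p:euclid}, and \ref{p:max} below show that each of the three conditions implies $\rank A=M$ for the Vandermonde matrix
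\[
A:=(z_j^k)_{j=1,\ldots,M,\ k\in I_n}.
\]
The remaining argument is that of \cite{EKPR}. With $D:=\diag(c_1,\ldots,c_M)$ and
\begin{equation}\label{eq:Z}
Z_\ell:=\diag(z_{1,\ell},\ldots,z_{M,\ell}),
\end{equation}
we have $T=A^\top D\bar A$ and $T_\ell=A^\top Z_\ell D\bar A$. Hence $\rank T=M$. Put $W_0:=U^*A^\top$. The identity $\Sigma=W_0D\bar AV$ shows that $W_0$ is invertible and that $S_\ell=W_0Z_\ell W_0^{-1}$. The columns of $W_0^{-1}W$ are therefore common eigenvectors of $Z_1,\ldots,Z_d$. Since the nodes are distinct, they are multiples of distinct standard basis vectors.
\end{proof}

\begin{corollary}
Let $s>0$. If $M\leq(n+1)^s$ and $nq\geq300\sqrt s$, then, for every $d$, the eigenvectors of $\sum_\ell\bar\xi_\ell S_\ell$ diagonalize $S_1,\ldots,S_d$ and identify all nodes, for almost every $\xi$ in the unit sphere of $\C^d$.
\end{corollary}

\begin{proof}
Condition (ii) holds since $\kappa\leq s$. The eigenvalues $\langle z_j,\xi\rangle$ are simple unless $\xi$ lies in one of finitely many hyperplanes.
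\end{proof}

\subsection{Necessary separation}
Let $K(d,M,n)$ be the supremum of $nq$ over all sets of at most $M$ nodes in dimension $d$ for which $\rank A$ is less than the number of nodes. For such a set, $\rank T$ is deficient for every choice of coefficients, so the method fails. No such set exists if $M\leq n+1$: a product of $M-1$ factors of the form $x_\ell-z_{l,\ell}$ then separates any node from all others.

\begin{thm}\label{th:sharp}
For all $d,n\geq1$ and $M\geq n+2$,
\[
\tfrac13\sqrt\kappa< K(d,M,n)\leq300\sqrt\kappa .
\]
Moreover, any constant $K_d$ for which $n\geq K_d/q$ always implies $\rank T=M$ satisfies $K_d\geq0.96\sqrt d$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{th:main}, because $\kappa$ is nondecreasing in $M$. For the lower bound we use a greedy packing. Let $k$ be the largest integer with $k\leq d$ and $(n+1)^k<M$. Then $k\geq1$ and $\kappa\leq k+1\leq2k$. Put $\varepsilon:=0.96\sqrt k/(n+1)$. Since $|\e^{2\pi\ii t}-1|\geq4|t|$ for $|t|\leq1/2$, the points of the $k$-dimensional torus at distance less than $\varepsilon$ from a given point have normalized measure at most
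\[
\frac{\pi^{k/2}(\varepsilon/4)^k}{\Gamma(k/2+1)}\leq\Big(\frac{2\pi\e\,\varepsilon^2}{16k}\Big)^{k/2}<(n+1)^{-k}.
\]
We can thus choose $(n+1)^k+1\leq M$ points with mutual distances at least $\varepsilon$, one after the other. Set their remaining $d-k$ coordinates equal to $1$. Then $A$ has at most $(n+1)^k$ different columns, so its rank is deficient, while
\[
nq\geq0.96\sqrt k\,\frac n{n+1}\geq0.48\sqrt{\kappa/2}>\tfrac13\sqrt\kappa .
\]
Taking $k=d$ and $n\to\infty$ gives the last assertion.
\end{proof}

\begin{remark}
For $d=1$, the $(n+2)$-th roots of unity show that $2\pi$ in condition {\rm(i)} cannot be replaced by a smaller constant. We have not optimized the constants in {\rm(ii)} and {\rm(iii)}. In particular, {\rm(ii)} improves on {\rm(i)} only if $\kappa$ is much smaller than $d$.
\end{remark}

\section{Full rank of the Vandermonde matrix}\label{sec:rank}
We argue by contradiction. Throughout this section, suppose that $\rank A<M$, and fix $\gamma\in\C^M\setminus\{0\}$ with
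\begin{equation}\label{eq:relation}
\sum_{j=1}^M\gamma_jz_j^k=0,\qquad k\in I_n.
\end{equation}
As observed above, this forces $M\geq n+2$, so that $\kappa\geq1$. We shall show that none of the conditions in Theorem \ref{th:main} can hold.

\subsection{A bound in terms of the dimension}
\begin{proposition}\label{p:dim}
The relation \eqref{eq:relation} implies $(n+1)q\leq2\pi\sqrt d$.
\end{proposition}

\begin{proof}
Assume the opposite. Then $n\geq2$, because $q\leq2\sqrt d$. Let $m:=\lfloor n/2\rfloor$, $\alpha:=\pi/(m+1)$, and $\theta:=2\sin(\alpha/2)$. Since $\theta\leq2\pi/(n+1)$, we have $q^2>d\theta^2$. The polynomial $p(x):=\sum_{y=0}^{m-1}\sin((y+1)\alpha)\,x^y$ has positive coefficients. For $|x|=1$, the three-term recurrence of the sine gives
\[
(\theta^2-|x-1|^2)\,p(x)=(x+x^{-1}-2\cos\alpha)\,p(x)=\sin(\alpha)\,(x^{-1}+x^m).
\]
Consequently, the function on the torus
\[
F(x):=\big(q^2-\|x-\one\|^2\big)\prod_{\ell=1}^d|p(x_\ell)|^2
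=\Big(q^2-d\theta^2+\sum_{\ell=1}^d\big(\theta^2-|x_\ell-1|^2\big)\Big)\prod_{\ell=1}^d|p(x_\ell)|^2
\]
has the form $\sum_{\|k\|_\infty\leq m}F_kx^k$ with all $F_k\geq0$ and $F_0>0$. Moreover, $F(z_j\bar z_l)\leq0$ for $j\neq l$, where products are taken coordinatewise. The numbers $\gamma_j':=\gamma_jz_j^{m\one}$ satisfy $\sum_j\gamma_j'z_j^k=0$ for $\|k\|_\infty\leq m$. This leads to the contradiction
\[
0=\sum_{j,l}\gamma_j'\overline{\gamma_l'}\,F(z_j\bar z_l)\geq\sum_{j,l}|\gamma_j||\gamma_l|\,F(z_j\bar z_l)\geq F_0\Big(\sum_j|\gamma_j|\Big)^2>0.\qedhere
\]
\end{proof}

\subsection{Growth of the rank}
Recall \eqref{eq:Z} and write $Z^k:=Z_1^{k_1}\cdots Z_d^{k_d}$. With $w:=(|\gamma_j|^{1/2})_{j=1}^M$, define
\[
E(s):=\spn\{Z^kw:\ k\in I_{s-1}\}\subset\C^M,\qquad s=1,2,\ldots.
\]
The first lemma says that no vector in these spaces is concentrated at one node. The second says that their dimensions grow slowly.

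\begin{lemma}\label{l:flat}
If $2(s-1)\leq n$, then $|x_j|^2\leq\frac12\|x\|^2$ for all $x\in E(s)$ and all $j$.
\end{lemma}

\begin{proof}
We have $x_j=w_jp(z_j)$ for a polynomial $p$ of degree at most $s-1$ in each variable. By \eqref{eq:relation}, the numbers $\gamma_jp(z_j)^2$ sum to zero. Their moduli are $|x_j|^2$, so none of these exceeds the sum of the others.
\end{proof}

\begin{lemma}\label{l:growth}
For every integer $a\geq1$,
\[
\dim E(5a)\leq3^{r}\dim E(3a),\qquad\text{where}\quad r=r(a):=\min\Big\{d,\frac{\log M}{\log(a+1)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\prec$ be the lexicographic order, and let $B(s)$ consist of all $b\in I_{s-1}$ with
\[
Z^bw\notin\spn\{Z^kw:\ k\in I_{s-1},\ k\prec b\}.
\]
Then $\#B(s)=\dim E(s)\leq M$. We claim that
\begin{equation}\label{eq:shift}
b\in B(5a),\quad u\in I_{2a},\quad b-u\in I_{3a-1}\qquad\Longrightarrow\qquad b-u\in B(3a).
\end{equation}
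Otherwise, $Z^{b-u}w$ is a combination of vectors $Z^kw$ with $k\in I_{3a-1}$ and $k\prec b-u$. Applying $Z^u$ expresses $Z^bw$ through exponents $k+u\in I_{5a-1}$ with $k+u\prec b$, which is impossible.

For $b\in B(5a)$, choose $u_\ell=0$ if $b_\ell<2a$, $u_\ell=a$ if $2a\leq b_\ell<3a$, and $u_\ell=2a$ if $b_\ell\geq3a$. By \eqref{eq:shift}, $b':=b-u$ belongs to $B(3a)$. Call $\ell$ a middle index of $b'$ if $a\leq b'_\ell<2a$, and let $\nu$ be the number of middle indices. For a middle index, there are three possible values of $b_\ell$ given $b'_\ell$. For any other index, $b'_\ell$ determines $b_\ell$. Hence $b'$ has at most $3^\nu$ preimages.

It remains to show that $\nu\leq r$. For each middle index, we may replace $u_\ell$ by any integer in $[u_\ell-a,u_\ell+a]\cap[0,2a]$, and the hypotheses of \eqref{eq:shift} remain true. There are at least $a+1$ such integers, and the choices are independent. We obtain at least $(a+1)^\nu$ elements of $B(3a)$. Therefore $(a+1)^\nu\leq M$, and clearly $\nu\leq d$.
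\end{proof}

\subsection{Entropy of random modulations}
A \emph{state} is a positive semidefinite $M\times M$ matrix of trace one. Its entropy is $H(\rho):=-\tr\rho\log\rho$, and the relative entropy is $\rel{\rho}{\sigma}:=\tr\rho(\log\rho-\log\sigma)$. The function $H$ is continuous, concave, and unitarily invariant, and $H(\rho)\leq\log\rank\rho$. We use two published results.
\begin{itemize}
\item Relative entropy does not increase when a completely positive, trace preserving map is applied to both arguments \cite{Lin}.
\item Matrices $X,Y$ of equal size satisfy, in the Frobenius norm,
\begin{equation}\label{eq:AY}
\|(XX^*)^{1/2}-(YY^*)^{1/2}\|_F^2\leq2\|X-Y\|_F^2 .
\end{equation}
This is proved in \cite{AY} for square matrices, and the general case follows by padding with zeros.
\end{itemize}
We also need the standard estimate
\begin{equation}\label{eq:hell}
\|\rho^{1/2}-\sigma^{1/2}\|_F^2\leq\rel{\rho}{\sigma}.
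\end{equation}
It follows from $(\sqrt x-\sqrt y)^2\leq x\log(x/y)-x+y$ by expanding both sides in eigenbases of $\rho$ and $\sigma$.

A probability distribution $\mu$ on $\Z^d$ acts on states by
\[
\mu\rho:=\sum_{k\in\Z^d}\mu(k)\,Z^k\rho Z^{-k},
\qquad\text{that is,}\quad(\mu\rho)_{jl}=\rho_{jl}\sum_k\mu(k)(z_j\bar z_l)^k .
\]
These maps preserve the diagonal, and $\mu(\nu\rho)=(\mu*\nu)\rho$. The entropy gain is
\begin{equation}\label{eq:gain}
\Gamma_\rho(\mu):=H(\mu\rho)-H(\rho)=\sum_k\mu(k)\,\rel{Z^k\rho Z^{-k}}{\mu\rho}\geq0 .
\end{equation}
It does not change if $\mu$ is translated. Applying $\nu$ to both arguments of each relative entropy in \eqref{eq:gain} gives
\begin{equation}\label{eq:sub}
\Gamma_{\nu\rho}(\mu)\leq\Gamma_\rho(\mu).
\end{equation}
Since $\Gamma_\rho(\mu*\nu)=\Gamma_\rho(\nu)+\Gamma_{\nu\rho}(\mu)$, it follows that
\begin{equation}\label{eq:conv}
\Gamma_\rho(\nu)\leq\Gamma_\rho(\mu*\nu)\leq\Gamma_\rho(\mu)+\Gamma_\rho(\nu).
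\end{equation}
If $\mu\leq\Lambda\nu$ pointwise, then $\nu$ is a mixture in which $\mu$ has weight $1/\Lambda$. Concavity of $H$ and nonnegativity of $\Gamma_\rho$ thus yield
\begin{equation}\label{eq:dom}
\mu\leq\Lambda\nu\quad\Longrightarrow\quad\Gamma_\rho(\mu)\leq\Lambda\,\Gamma_\rho(\nu).
\end{equation}
For a distribution $\psi$ on $\Z$, let $\psi_\ell$ be its copy on the $\ell$-th axis of $\Z^d$, so that $\psi^{\otimes d}=\psi_1*\cdots*\psi_d$.

\begin{lemma}\label{l:tensor}
Let $\rho$ be a state, $\sigma:=\psi^{\otimes d}\rho$, and let $\rho^{(\ell)}$ arise from $\rho$ by applying all $\psi_i$ with $i\neq\ell$. Then
\[
\sum_{\ell=1}^d\Gamma_{\rho^{(\ell)}}(\psi_\ell)\leq H(\sigma)-H(\rho).
\]
If $\rho$ is the orthogonal projector onto $E(3a)$ divided by its trace, and if $\psi$ is supported in $\{0,\ldots,2a\}$, then the range of $\sigma$ lies in $E(5a)$, and $H(\sigma)-H(\rho)\leq r(a)\log3$.
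\end{lemma}

\begin{proof}
By \eqref{eq:sub}, the $\ell$-th summand is at most $H(\psi_1\cdots\psi_\ell\rho)-H(\psi_1\cdots\psi_{\ell-1}\rho)$, and these terms telescope. In the second situation, $Z^kE(3a)\subset E(5a)$ for $k\in I_{2a}$. Hence $H(\sigma)\leq\log\dim E(5a)$, whereas $H(\rho)=\log\dim E(3a)$, and Lemma \ref{l:growth} applies.
\end{proof}

\subsection{Separation in the Euclidean norm}
The next lemma bounds a quantity of Wigner--Yanase type \cite{WY} by an entropy gain. The essential point is the factor $(a+1)^{-2}$, which is achieved with a distribution of finite support.

\begin{lemma}\label{l:skew}
Let $a\geq1$ and $\alpha:=\pi/(a+1)$. On $\{0,\ldots,a\}$, let $\chi$ be the uniform distribution and $\varphi(y):=\frac2{a+1}\sin^2((y+1)\alpha)$. For every state $\tau$ and every $\ell$, the state $\sigma:=\varphi_\ell\tau$ satisfies
\[
\|\sigma^{1/2}-Z_\ell\sigma^{1/2}Z_\ell^*\|_F^2\leq16\alpha^2\,\Gamma_\tau(\chi_\ell).
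\]
\end{lemma}

\begin{proof}
Define $u,v\in\R^{a+1}$ by
\[
u_y:=\sqrt{\tfrac2{a+1}}\,\sin((y+1)\alpha),\qquad v_y:=\sqrt{\tfrac2{a+1}}\,\sin(y\alpha),\qquad y=0,\ldots,a.
\]
These are unit vectors with $\langle u,v\rangle=\cos\alpha$. Let $R$ be the rotation in their plane with $Ru=v$, extended by the identity. In the spectral norm, $\|R-\id\|\leq\alpha$. The matrix
\[
Q:=\diag(v)-R\diag(u)=\diag(v-u)+(\id-R)\diag(u)
\]
therefore satisfies $Q\one=0$ and $\|Q\|\leq2\alpha\sqrt{2/(a+1)}$.

Put $\tau_y:=Z_\ell^y\tau Z_\ell^{-y}$. Let $X=(X_0,\ldots,X_a)$ and $Y=(Y_0,\ldots,Y_a)$ be the block rows with
\[
X_y:=\sum_{y'=0}^aR_{yy'}u_{y'}\tau_{y'}^{1/2},\qquad Y_y:=v_y\tau_y^{1/2}.
\]
Orthogonality of $R$ gives $XX^*=\sum_yu_y^2\tau_y=\sigma$. From $v_0=u_a=0$ and $v_{y+1}=u_y$, we get $YY^*=Z_\ell\sigma Z_\ell^*$. Because $Q\one=0$, we may subtract $G:=(\chi_\ell\tau)^{1/2}$ in
\[
Y_y-X_y=\sum_{y'=0}^aQ_{yy'}\big(\tau_{y'}^{1/2}-G\big).
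\]
Now \eqref{eq:hell} and \eqref{eq:gain} imply
\[
\|Y-X\|_F^2\leq\frac{8\alpha^2}{a+1}\sum_{y=0}^a\|\tau_y^{1/2}-G\|_F^2\leq8\alpha^2\,\Gamma_\tau(\chi_\ell),
\]
and \eqref{eq:AY} completes the proof.
\end{proof}

\begin{proposition}\label{p:euclid}
The relation \eqref{eq:relation} implies $nq<300\sqrt\kappa$.
\end{proposition}

\begin{proof}
Let first $n\geq95$ and put $a:=\lfloor(n+2)/10\rfloor$. Then $2(5a-1)\leq n$ and
\[
a+1\geq\frac{n+3}{10}\geq\sqrt{n+1},
\]
so that $r(a)\leq2\kappa$. Take $\varphi$ and $\chi$ from Lemma \ref{l:skew}, let $\psi:=\varphi*\chi$, and let $\rho$ be the normalized projector onto $E(3a)$. In the notation of Lemma \ref{l:tensor}, we have $\sigma=\varphi_\ell\tau$ with $\tau:=\chi_\ell\rho^{(\ell)}$. By \eqref{eq:sub} and \eqref{eq:conv},
\[
\Gamma_\tau(\chi_\ell)\leq\Gamma_{\rho^{(\ell)}}(\chi_\ell)\leq\Gamma_{\rho^{(\ell)}}(\psi_\ell).
\]
Write $\sigma^{1/2}=(g_{jl})$. Summing Lemma \ref{l:skew} over $\ell$ and using Lemma \ref{l:tensor}, we obtain
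\begin{equation}\label{eq:energy}
\sum_{j,l}|g_{jl}|^2\,\|z_j-z_l\|^2=\sum_{\ell=1}^d\|\sigma^{1/2}-Z_\ell\sigma^{1/2}Z_\ell^*\|_F^2\leq\frac{32\pi^2\log3}{(a+1)^2}\,\kappa .
\end{equation}
The columns of $\sigma^{1/2}$ lie in $E(5a)$. By Lemma \ref{l:flat}, at least half of the total $\sum_{j,l}|g_{jl}|^2=1$ is carried by pairs with $j\neq l$. The left-hand side of \eqref{eq:energy} is thus at least $q^2/2$, and
\[
nq\leq10(a+1)q\leq80\pi\sqrt{\log3}\,\sqrt\kappa<264\sqrt\kappa .
\]

Let now $n\leq94$. If $\kappa=d$, then $nq\leq188\sqrt\kappa$. Otherwise, $nq\geq300\sqrt\kappa$ would give
\[
nq^2\geq\frac{300^2\log M}{n\log(n+1)}\geq8\log M .
\]
Consider the matrix with entries $G_{jl}:=\prod_\ell\big((1+z_{j,\ell}\bar z_{l,\ell})/2\big)^n$. It equals $A\Omega A^*$ for a diagonal matrix $\Omega$ of binomial weights, and $G_{jj}=1$. Since $|1+x|^2/4=1-|1-x|^2/4$ for $|x|=1$, we have $|G_{jl}|\leq\e^{-nq^2/8}\leq1/M$ for $j\neq l$. Hence $G$ is strictly diagonally dominant, which contradicts $\rank A<M$.
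\end{proof}

\subsection{Separation in the maximum norm}
Here we compare with a distribution that removes all off-diagonal entries of a state. It has infinite support, so we need to control rare long jumps. The following lemma does so by the monotonicity argument used, for instance, in \cite{GR}. Let $h(p):=-p\log p-(1-p)\log(1-p)$.

\begin{lemma}\label{l:rare}
Let $\sigma_0,\sigma_1$ be states of equal entropy, $\sigma_p:=(1-p)\sigma_0+p\sigma_1$, and $J(p):=H(\sigma_p)-H(\sigma_0)$. Then $J(p)\leq8h(p)J(1/2)$ for $0\leq p\leq1$.
\end{lemma}

\begin{proof}
Restrict all matrices to the range of $\sigma_{1/2}$. For $0<p<1$, we have $-J''(p)=\Phi(\sigma_p)$, where
\[
\Phi(X):=\int_0^\infty\tr\Big[\big((\sigma_1-\sigma_0)(X+s\id)^{-1}\big)^2\Big]\,ds .
\]
On positive definite matrices, $\Phi$ is homogeneous of degree $-1$. It is also nonincreasing in the semidefinite order, because $\tr(BYBY)$ is nondecreasing in $Y\geq0$ for Hermitian $B$. From $2p(1-p)\sigma_{1/2}\leq\sigma_p\leq2\sigma_{1/2}$, we deduce with $\Phi_0:=\Phi(\sigma_{1/2})$ that
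\[
\frac{\Phi_0}2\leq-J''(p)\leq\frac{\Phi_0}{2p(1-p)}=-\frac{\Phi_0}2h''(p).
\]
As $J(0)=J(1)=0$, this gives $\Phi_0\,p(1-p)/4\leq J(p)\leq\Phi_0\,h(p)/2$. In particular, $\Phi_0\leq16J(1/2)$.
\end{proof}

Let $\diag\sigma$ be the diagonal part of a state $\sigma$, and define
\[
\mathcal{C}(\sigma):=H(\diag\sigma)-H(\sigma)=\rel{\sigma}{\diag\sigma}.
\]

\begin{lemma}\label{l:coh}
There is an absolute constant $C_1$ such that the following holds. Let $m\geq4\pi/q_\infty$ be an integer, and let $\psi$ be uniform on $\{0,\ldots,2m-1\}$. For every state $\rho$, the state $\sigma:=\psi^{\otimes d}\rho$ satisfies
\[
\mathcal{C}(\sigma)\leq C_1\big(H(\sigma)-H(\rho)\big)\qquad\text{and}\qquad\mathcal{C}(\sigma)\leq\frac{C_1}{1+C_1}\,\mathcal{C}(\rho).
\]
\end{lemma}

\begin{proof}
Let $P$ be the distribution on $\Z$ proportional to $\sinc^4(y/m)$, where $\sinc x=\sin(\pi x)/(\pi x)$. The Fourier transform of $\sinc^4(\cdot/m)$ vanishes outside $(-2/m,2/m)$. By Poisson summation, $\sum_yP(y)\e^{2\pi\ii yt}=0$ whenever $t$ has distance at least $2/m$ from $\Z$. Since $\Delta\geq q_\infty/(2\pi)\geq2/m$, we get $P^{\otimes d}\sigma=\diag\sigma$, and \eqref{eq:conv} yields
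\begin{equation}\label{eq:split}
\mathcal{C}(\sigma)\leq\sum_{\ell=1}^d\Gamma_\sigma(P_\ell).
\end{equation}
The normalizing sum of $P$ is at least $(2/\pi)^4m$. Hence, with an absolute constant $C_0$,
\begin{equation}\label{eq:tail}
P(y)\leq\frac{C_0}m\,p_b\quad\text{for }bm\leq y<(b+1)m,\qquad p_b:=(1+|b|)^{-4},\quad b\in\Z.
\end{equation}

Fix $\ell$, regard all distributions on $\Z$ as placed on the $\ell$-th axis, and put $\varepsilon:=\Gamma_{\rho^{(\ell)}}(\psi)$. Let $\chi$ be uniform on $\{0,\ldots,m-1\}$, and let $\beta^b:=(\delta_0+\delta_{bm})/2$, where $\delta_y$ is the point mass at $y$. Since $\psi=\chi*\beta^1$ and $\sigma=\psi\rho^{(\ell)}$, the inequalities \eqref{eq:sub} and \eqref{eq:conv} give
\[
\Gamma_\sigma(\chi)\leq\varepsilon,\qquad\Gamma_\sigma(\beta^1)\leq\varepsilon .
\]
Next, $\beta^{b+b'}\leq2\,\beta^b*\beta^{b'}$, so that $\Gamma_\sigma(\beta^{b+b'})\leq2\Gamma_\sigma(\beta^b)+2\Gamma_\sigma(\beta^{b'})$ by \eqref{eq:dom} and \eqref{eq:conv}. Induction on $s$ shows $\Gamma_\sigma(\beta^b)\leq4^s\varepsilon$ for $1\leq b\leq2^s$. As $\beta^{-b}$ is a translate of $\beta^b$, we have $\Gamma_\sigma(\beta^b)\leq4b^2\varepsilon$ for all $b\neq0$. For $\eta^b:=(1-p_b)\delta_0+p_b\delta_{bm}$, Lemma \ref{l:rare} now implies
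\[
\Gamma_\sigma(\eta^b)\leq32\,b^2h(p_b)\,\varepsilon,\qquad b\neq0 .
\]
Because $\sum_bp_b<\infty$, the convolution $\eta$ of all $\eta^b$, $b\neq0$, converges in total variation. It satisfies $\eta(bm)\geq c\,p_b$ for all $b\in\Z$, where $c:=\prod_{b\neq0}(1-p_b)>0$. Thus \eqref{eq:tail} gives $P\leq(C_0/c)\,\chi*\eta$. By \eqref{eq:dom}, \eqref{eq:conv}, and the continuity of $H$,
\[
\Gamma_\sigma(P)\leq\frac{C_0}c\Big(1+32\sum_{b\neq0}b^2h(p_b)\Big)\varepsilon=:C_1\varepsilon,
\]
and the series converges. Inserting this into \eqref{eq:split} and applying Lemma \ref{l:tensor} proves the first inequality. The second follows since $\diag\sigma=\diag\rho$, and hence $H(\sigma)-H(\rho)=\mathcal{C}(\rho)-\mathcal{C}(\sigma)$.
\end{proof}

\begin{proposition}\label{p:max}
There is an absolute constant $C$ such that \eqref{eq:relation} implies $nq_\infty<C\log(1+\kappa)$.
\end{proposition}

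\begin{proof}
Let $L$ be the least positive integer with
\[
\Big(\frac{C_1}{1+C_1}\Big)^L\,2C_1\kappa\log3<\log2 .
\]
Since $\kappa\geq1$, we have $L\leq C_2\log(1+\kappa)$ with an absolute constant $C_2$. Put $a:=\lfloor n/12\rfloor$ and $m:=\lceil4\pi/q_\infty\rceil\leq(4\pi+2)/q_\infty$. Suppose that $nq_\infty\geq C\log(1+\kappa)$, which entails $n\geq(C\log2)/2$. If the absolute constant $C$ is large enough, then
\[
a+1\geq\sqrt{n+1}\qquad\text{and}\qquad a\geq n/13\geq2Lm .
\]
In particular, $r(a)\leq2\kappa$.

Apply the first inequality of Lemma \ref{l:coh}, with $a$ in place of $m$, to the normalized projector onto $E(3a)$. By Lemma \ref{l:tensor}, the resulting state has range in $E(5a)$, and its value of $\mathcal{C}$ is at most $2C_1\kappa\log3$. Then apply the second inequality $L$ times with the parameter $m$. We arrive at a state $\sigma$ with $\mathcal{C}(\sigma)<\log2$ whose range lies in $E(5a+2Lm)\subset E(6a)$.

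Let $\Pi$ be the orthogonal projector onto $E(6a)$. Lemma \ref{l:flat} shows that $\Pi_{jj}\leq1/2$ for all $j$, so that $\tr(\Pi\diag\sigma)\leq1/2$. On the other hand, $\tr(\Pi\sigma)=1$. Monotonicity of the relative entropy under the map $X\mapsto\diag(\tr\Pi X,\ \tr(\id-\Pi)X)$ gives
\[
\mathcal{C}(\sigma)=\rel{\sigma}{\diag\sigma}\geq-\log\tr(\Pi\diag\sigma)\geq\log2,
\]
a contradiction.
\end{proof}

\section*{Conclusion}
For exact samples and $M\geq n+2$, the Euclidean separation that the multivariate matrix pencil method requires in the worst case is $\sqrt\kappa/n$, up to an absolute factor. The ambient dimension enters only through $\kappa=\min\{d,\log M/\log(n+1)\}$. In the maximum norm, a separation of order $\log(1+\kappa)/n$ suffices. We do not know whether this logarithm is necessary, and for $\kappa$ comparable to $d$ we do not improve on the order obtained in \cite{KMPO}. We have not estimated the smallest singular value under our conditions, so the effect of noise in this range remains to be studied.

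\begin{thebibliography}{99}

\bibitem{AY} H.~Araki and S.~Yamagami, \emph{An inequality for Hilbert--Schmidt norm}, Comm. Math. Phys. \textbf{81} (1981), 89--96.

\bibitem{DB} N.~Diab and D.~Batenkov, \emph{Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem}, arXiv:2610.24670.

\bibitem{EKPR} M.~Ehler, S.~Kunis, T.~Peter, and C.~Richter, \emph{A randomized multivariate matrix pencil method for superresolution microscopy}, Electron. Trans. Numer. Anal. \textbf{51} (2019), 63--74; arXiv:1805.02485.

\bibitem{FY} O.~Friedland and Y.~Yomdin, \emph{Geometry-driven conditioning of multivariate Vandermonde matrices in high-degree regimes}, arXiv:2601.13915.

\bibitem{GR} L.~Gao and C.~Rouz\'e, \emph{Complete entropic inequalities for quantum Markov chains}, Arch. Ration. Mech. Anal. \textbf{245} (2022), 183--238.

\bibitem{GMR} K.~Gyarmati, M.~Matolcsi, and I.~Z. Ruzsa, \emph{A superadditivity and submultiplicativity property for cardinalities of sumsets}, Combinatorica \textbf{30} (2010), 163--174.

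\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik, \emph{Random walks on discrete groups: boundary and entropy}, Ann. Probab. \textbf{11} (1983), 457--490.

\bibitem{KL} V.~Komornik and P.~Loreti, \emph{Fourier Series in Control Theory}, Springer, New York, 2005.

\bibitem{KMPO} S.~Kunis, H.~M. M\"oller, T.~Peter, and U.~von der Ohe, \emph{Prony's method under an almost sharp multivariate Ingham inequality}, J. Fourier Anal. Appl. \textbf{24} (2018), 1306--1318; arXiv:1705.11017.

\bibitem{KNS} S.~Kunis, D.~Nagel, and A.~Strotmann, \emph{Multivariate Vandermonde matrices with separated nodes on the unit circle are stable}, Appl. Comput. Harmon. Anal. \textbf{58} (2022), 50--59; arXiv:2103.08167.

\bibitem{KPRO} S.~Kunis, T.~Peter, T.~R\"omer, and U.~von der Ohe, \emph{A multivariate generalization of Prony's method}, Linear Algebra Appl. \textbf{490} (2016), 31--47.

\bibitem{KP} S.~Kunis and D.~Potts, \emph{Stability results for scattered data interpolation by trigonometric polynomials}, SIAM J. Sci. Comput. \textbf{29} (2007), 1403--1419.

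\bibitem{Li} W.~Li, \emph{Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry}, arXiv:2407.10313.

\bibitem{Lin} G.~Lindblad, \emph{Completely positive maps and entropy inequalities}, Comm. Math. Phys. \textbf{40} (1975), 147--151.

\bibitem{MRRW} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, \emph{New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities}, IEEE Trans. Inform. Theory \textbf{23} (1977), 157--166.

\bibitem{PT} D.~Potts and M.~Tasche, \emph{Parameter estimation for multivariate exponential sums}, Electron. Trans. Numer. Anal. \textbf{40} (2013), 204--224.

\bibitem{WY} E.~P. Wigner and M.~M. Yanase, \emph{Information contents of distributions}, Proc. Nat. Acad. Sci. U.S.A. \textbf{49} (1963), 910--918.

\end{thebibliography}

\end{document}
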